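# A SHORT PROOF THAT STRUCTURED ROBUST LEAST SQUARES OVER A EUCLIDEAN BALL IS A SEMIDEFINITE PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Ghaoui and Lebret showed that a semidefinite program (SDP) minimizes exactly the worst-case residual of a least-squares problem whose data depend affinely on a perturbation in a Euclidean ball. Their proof quotes the S-lemma. We give a short proof from first principles. The multiplier comes from maximizing a ratio of two quadratic forms. The maximum occurs where the constraint is inactive, and the parallelogram law then gives the matrix inequality. No convexity theorem, separation, duality, multiplier rule, or eigenvalue analysis is needed. The same argument proves exactness for linear-fractional perturbations with one full block, and it proves the finite-dimensional S-lemma itself.

**Key words.** robust least squares, structured uncertainty, semidefinite programming, S-lemma, quadratic forms

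**AMS subject classifications.** 15A63, 65F20, 90C20, 90C22

**Notation.** All spaces are real and of finite positive dimension. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\|\cdot\|_F$ for the Frobenius norm, and $X^\dagger$ for the pseudoinverse. The inequalities $X\ge0$ and $X>0$ say that the symmetric matrix $X$ is positive semidefinite and positive definite, respectively. A quadratic form is always homogeneous.

## 1. Introduction.

Let $A_0,\dots,A_p\in\mathbf R^{n\times m}$ and $b_0,\dots,b_p\in\mathbf R^n$ be arbitrary, and set

$$e(x)=A_0x-b_0,\qquad M(x)=\begin{bmatrix}A_1x-b_1&\cdots&A_px-b_p\end{bmatrix}.$$

For the perturbed data $A_0+\sum_i\delta_iA_i$ and $b_0+\sum_i\delta_ib_i$, the residual vector at $x$ is $e(x)+M(x)\delta$. The structured robust least-squares (SRLS) problem asks for an $x$ that minimizes

$$r_S(x)=\max_{\|\delta\|\le1}\|e(x)+M(x)\delta\|.\tag{1}$$

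A ball of any radius $\rho\ge 0$ is covered by multiplying $A_i,b_i$, $i\ge1$, by $\rho$.

The main theorem of El Ghaoui and Lebret [4, Thm. 4.2] says that this problem is solved exactly by the SDP

$$\text{minimize }\lambda\ \text{ subject to }\ \mathcal F(\lambda,\tau,x)=\begin{bmatrix}\lambda-\tau&0&e(x)^T\\0&\tau I&M(x)^T\\e(x)&M(x)&I\end{bmatrix}\ge0.\tag{2}$$

The difficulty is to produce the multiplier $\tau$. In [4] it comes from Yakubovich's S-lemma [17], which is quoted without proof.

The standard proofs of the S-lemma are surveyed in [11]. They rest on the convexity of the joint range of two forms [3, 17], on a matrix relaxation followed by the extraction of a vector [1, 13], or on an analysis of the matrix pencil [18]. Later proofs use dual cones [8] or a minimax theorem [14]. The shortest routes to (2) that we know are the comparison of quotients due to Kreĭn and Šmul'jan [10] and the trust-region optimality conditions of Gay [6] and Sorensen [12]. Both construct points on the boundary of the constraint set and combine the inequalities that hold there.

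Our contribution is a proof that needs no such construction. Take $\lambda>r_S(x)^2$, and raise $\tau$ from zero until

$$\lambda-\|e(x)+M(x)\delta\|^2-\tau(1-\|\delta\|^2)$$

first vanishes at some point of the ball. That point is interior, because $\tau$ has no effect on the sphere. It is therefore a local minimum, and a local minimum of a quadratic function is global. So the expression is nonnegative for every $\delta$, which is what the constraint in (2) says.

The complete proof consists of Lemma 2.1 and Theorems 4.1 and 4.2. It makes no rank or genericity assumption, and it includes attainment of the optimum. The statements in this paper are known, and what we offer is the argument.

The paper is organized as follows. Section 2 proves the one lemma. Section 3 recalls the unstructured problem, and section 4 treats the structured one. Section 5 applies the lemma to a full linear-fractional perturbation. Section 6 compares the proof with earlier ones, credits its ingredients, and derives the S-lemma.

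## 2. A preliminary result.

The following lemma is a version of the S-lemma for forms, under a strict hypothesis.

**LEMMA 2.1.** *Let $f,w$ be quadratic forms on $\mathbf R^k$. Assume that $w$ takes a positive value, and that $f(z)>0$ whenever $z\ne0$ and $w(z)\ge0$. Then $f-\tau w\ge0$ on $\mathbf R^k$ for some $\tau>0$.*

*Proof.* On the compact set $\{z:\|z\|=1,\ w(z)\ge0\}$, the continuous function $w/f$ attains a positive maximum $1/\tau$, say at $z_0$. The form $P=f-\tau w$ vanishes at $z_0$ and, by homogeneity, is nonnegative wherever $w\ge0$. Since $w(z_0)>0$, this includes a neighborhood of $z_0$. For any $v$ and small $\epsilon>0$, the parallelogram law gives

$$2\epsilon^2P(v)=P(z_0+\epsilon v)+P(z_0-\epsilon v)\ge0.\qquad\square$$

## 3. Unstructured robust least squares.

Suppose that $(A_0,b_0)=(A,b)$ and that the matrices $[A_i\ b_i]$, $i\ge1$, form the standard basis of $\mathbf R^{n\times(m+1)}$. Then (1) becomes

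$$r(x)=\max_{\|[\Delta A\ \Delta b]\|_F\le1}\|(A+\Delta A)x-(b+\Delta b)\|.$$

This special case has a closed form [4, Thms. 3.1 and 3.2]; see also [2]. Its known proof is already direct, and we claim no improvement. We include it for completeness and do not use it later.

**THEOREM 3.1.** *We have $r(x)=\|Ax-b\|+\sqrt{1+\|x\|^2}$. Thus minimizing $r$ is the second-order cone program*

$$\text{minimize }\lambda\ \text{ subject to }\ \|Ax-b\|\le\lambda-\tau,\quad\|(x,1)\|\le\tau.$$

*The minimizer $x$ exists and is unique. With $\mu=\|Ax-b\|/\sqrt{1+\|x\|^2}$, it equals $(A^TA+\mu I)^{-1}A^Tb$ if $\mu>0$, and $A^\dagger b$ if $\mu=0$.*

*Proof.* Put $z=(x,-1)$. The vectors $\Delta z$ with $\|\Delta\|_F\le1$ lie in the ball of radius $\|z\|$, and each point $u$ of that ball is reached with $\Delta=uz^T/\|z\|^2$. The perturbed residuals therefore fill the ball with center $Ax-b$ and radius $\|z\|$. This gives the formula for $r$.

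The function $r$ is strictly convex and coercive, so it has a unique minimizer. If $\mu>0$ there, then $\nabla r(x)=0$ reads $A^T(Ax-b)+\mu x=0$. If $\mu=0$, then $x$ must be the solution of $Ax=b$ of least norm. $\square$

## 4. Structured robust least squares.

### 4.1. Computing the worst-case residual.

Fix $x$, and abbreviate $e=e(x)$ and $M=M(x)$.

**THEOREM 4.1.** *For every real $\lambda$, we have $r_S(x)^2\le\lambda$ if and only if $\mathcal F(\lambda,\tau,x)\ge0$ for some $\tau$.*

*Proof.* Define two forms in $(t,\delta)\in\mathbf R\times\mathbf R^p$ by

$$f=\lambda t^2-\|te+M\delta\|^2,\qquad w=t^2-\|\delta\|^2.$$

The quadratic form of $\mathcal F(\lambda,\tau,x)$ at $(t,\delta,y)$ is $f-\tau w+\|y+te+M\delta\|^2$. Hence

$$\mathcal F(\lambda,\tau,x)\ge0\quad\Longleftrightarrow\quad f-\tau w\ge0\ \text{ everywhere}.\tag{3}$$

When these conditions hold, the diagonal of $\mathcal F$ shows that $0\le\tau\le\lambda$. Taking $t=1$ and $\|\delta\|\le1$ then gives $f\ge\tau w\ge0$, so $r_S(x)^2\le\lambda$.

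Conversely, let $\lambda>r_S(x)^2$. A nonzero $(t,\delta)$ with $w\ge0$ has $t\ne0$ and $\|\delta/t\|\le1$, so

$$f=t^2\big(\lambda-\|e+M\delta/t\|^2\big)>0.$$

Since $w(1,0)=1$, Lemma 2.1 and (3) give the required $\tau$. As $\lambda$ decreases to $r_S(x)^2$, these multipliers stay in $[0,\lambda]$, and any limit point of them serves for $\lambda=r_S(x)^2$. $\square$

### 4.2. Optimizing the worst-case residual.

The matrix $\mathcal F$ is affine in $(\lambda,\tau,x)$, so (2) is an SDP. Letting $x$ vary gives the main theorem.

**THEOREM 4.2** (El Ghaoui and Lebret). *The SDP* (2) *has an optimal solution, and its value is $\min_x r_S(x)^2$. A vector $x$ minimizes $r_S$ if and only if it belongs to an optimal triple $(\lambda,\tau,x)$.*

*Proof.* By Theorem 4.1, the least feasible $\lambda$ for a given $x$ is $r_S(x)^2$. It remains to see that $r_S$ has a minimizer. The right side of (1) is a norm of the matrix $[e(x)\ M(x)]$. These matrices form an affine subspace, on which any norm attains its minimum. $\square$

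### 4.3. Worst-case perturbations.

The remaining assertions of [4, Thm. 4.1] now follow without the case analysis of [4, Appendix A]. For fixed $x$, set $F=M^TM$, $g=M^Te$, $h=\|e\|^2$, and

$$\psi(\tau)=\tau+\sup_\delta\big(2g^T\delta-\delta^T(\tau I-F)\delta\big).$$

As a supremum of affine functions, $\psi$ is convex. If $\tau I\ge F$ and $g\in\mathbf{Range}(\tau I-F)$, completing the square gives $\psi(\tau)=\tau+g^T(\tau I-F)^\dagger g$. Otherwise $\psi(\tau)=\infty$. In particular, $\psi$ is differentiable where $\tau I>F$.

**COROLLARY 4.3.** *We have*

$$r_S(x)^2=\min_{\lambda,\tau}\left\{\lambda:\begin{bmatrix}\lambda-\tau-h&-g^T\\-g&\tau I-F\end{bmatrix}\ge0\right\}=h+\min_\tau\psi(\tau).$$

*For each optimal $\tau$, the system $(\tau I-F)\delta=g$, $\|\delta\|=1$ is solvable, and all its solutions attain the maximum in* (1).

*Proof.* The displayed matrix is that of $f-\tau w$, so Theorem 4.1 and (3) give the first equality. By homogeneity and continuity, this form is nonnegative exactly when it is nonnegative for $t=1$. The latter condition reads $\lambda\ge h+\psi(\tau)$, which gives the second equality.

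For optimal $\tau$, the function

$$Q(\delta)=r_S(x)^2-\|e+M\delta\|^2-\tau(1-\|\delta\|^2)$$

is nonnegative and convex. Its zeros on the unit sphere are the unit vectors attaining (1). Such a vector exists because $\|e+M\delta\|$ is convex in $\delta$. So $\min Q=0$, and the zeros of $Q$ are its stationary points, that is, the solutions of $(\tau I-F)\delta=g$. $\square$

## 5. Linear-fractional SRLS with a full block.

### 5.1. Problem definition.

Let $A\in\mathbf R^{n\times m}$, $b\in\mathbf R^n$, $L\in\mathbf R^{n\times N}$, $D\in\mathbf R^{N\times N}$, $R_A\in\mathbf R^{N\times m}$, and $R_b\in\mathbf R^N$. In this section $e=Ax-b$ and $c=R_Ax-R_b$. A perturbation $\Delta\in\mathbf R^{N\times N}$ produces the residual

$$e_\Delta=e+L\Delta(I-D\Delta)^{-1}c.$$

Set $r_L(x)=\max_{\|\Delta\|\le1}\|e_\Delta\|$ if $I-D\Delta$ is invertible whenever $\|\Delta\|\le1$. Otherwise set $r_L(x)=\infty$.

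### 5.2. Optimizing the worst-case residual.

The next theorem is the full-block exactness assertion of [4, Thms. 5.2 and 5.3]. The condition $s>0$ is the one imposed in [4, Lemma 2.3].

**THEOREM 5.1.** *We have $r_L(x)<\lambda$ if and only if, for some $s>0$,*

$$\begin{bmatrix}\lambda I-sLL^T&-sLD^T&e\\-sDL^T&s(I-DD^T)&c\\e^T&c^T&\lambda\end{bmatrix}>0.\tag{4}$$

*Hence $\inf_x r_L(x)$ is the infimum of $\lambda$ over all $(\lambda,s,x)$ satisfying* (4) *and $s>0$.*

*Proof.* The quadratic form of (4) at $z=(y,u,t)$ is $f-sw$, where

$$f=\lambda(\|y\|^2+t^2)+2t(y^Te+u^Tc),\qquad w=\|L^Ty+D^Tu\|^2-\|u\|^2.$$

We first check that $r_L(x)<\lambda$ is equivalent to

$$f(z)>0\quad\text{whenever }z\ne0\text{ and }w(z)\ge0.\tag{5}$$

The inequality $w(z)\ge0$ holds exactly when $u=\Delta^T(L^Ty+D^Tu)$ for some $\Delta$ with $\|\Delta\|\le1$. This equation can be written $u^T(I-D\Delta)=y^TL\Delta$.

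Suppose that $I-D\Delta$ is singular for some $\Delta$ with $\|\Delta\|\le1$. A left null vector $u\neq0$ gives $z=(0,u,0)$ with $w(z)\ge0$ and $f(z)=0$. Then (5) and $r_L(x)<\lambda$ both fail.

Otherwise, the vectors with $w\ge0$ are those with $u^T=y^TL\Delta(I-D\Delta)^{-1}$, where $\|\Delta\|\le1$ and $y,t$ are arbitrary. Such a vector is nonzero exactly when $(y,t)\ne0$, and it satisfies

$$f=\lambda(\|y\|^2+t^2)+2t\,y^Te_\Delta.$$

This is positive for all $(y,t)\neq0$ exactly when $\|e_\Delta\|<\lambda$. The equivalence follows.

Clearly (4) with $s>0$ implies (5). Conversely, (5) makes $\max(f,-w)$ positive on the unit sphere, and hence larger than some $\epsilon>0$ there. The form $w+\epsilon\|z\|^2$ is positive at $(0,0,1)$, and $f>0$ at every nonzero point where this form is nonnegative. Lemma 2.1 gives $s>0$ with $f-sw\ge s\epsilon\|z\|^2$, which proves (4). $\square$

**REMARK 5.1.** The results of [4] on perturbations confined to a proper subspace of $\mathbf R^{N\times N}$, on computational hardness, and on regularization are separate from these exactness theorems. We do not revisit them.

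## 6. Link with the S-lemma.

### 6.1. Earlier proofs.

Every route to Theorem 4.2 needs the translation (3), or an equivalent Schur complement. The routes differ in how they obtain $\tau$.

- *Joint range.* One proves Dines's theorem [3] that the image of $(f,w)$ is convex. One then separates that image from a quadrant and shows that the coefficient of $f$ is nonzero [17]. Recent work such as [16] still presents the lemma in this way.
- *Matrix relaxation.* One applies convex duality to a problem in a semidefinite matrix, and then recovers a vector by randomization or by a special rank-one decomposition [1, 13].
- *Trust regions.* One takes a maximizer $\delta_*$ on the sphere and obtains $\tau$ from the Lagrange multiplier rule. The stationarity equation turns optimality into nonnegativity of $\tau I-F$ along the chords from $\delta_*$. One then constructs a chord in each nontangent direction and reaches the tangent directions by a limit [12]; see also [6].
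- *Comparison of quotients.* Given $w(v)<0<w(u)$, one finds the two zeros of $w$ on the line $v+\mathbf Ru$. One combines the inequalities $f\ge0$ at these zeros so as to eliminate the cross terms, and obtains $f(v)/w(v)\le f(u)/w(u)$. Then $\tau$ is chosen between the two families of quotients [10]; see also [7].

Lemma 2.1 replaces each of these with one maximization and the parallelogram law. It constructs no zero of $w$, and it gives the region $w<0$ no separate treatment. Its cost is compactness, together with the one-sentence limit that ends the proof of Theorem 4.1. The argument of [10] needs neither and also works in infinite dimension.

The ingredients of Lemma 2.1 have precedents. Extremizing a ratio of forms is Rayleigh's principle, and the resulting multiplier $\inf_{w>0}f/w$ is an endpoint of the Kreĭn–Šmul'jan interval. Kovač-Striko and Veselić [9] relate semidefiniteness of a pencil to the existence of a minimum under an indefinite quadratic constraint; the last line of our proof is a one-vector instance of that idea. The fact that local minima of quadratic functions are global is also used in the minimax approach of Tuy and Tuan [14].

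What we add is the observation that a strict bound forces the extremum into the open set $w>0$, so that these elementary facts suffice. We do not know of an earlier proof along these lines. The literature on pairs of forms since Finsler [5] contains many rediscoveries [15], however, and we cannot exclude one.

### 6.2. The general statement.

The brevity of the proof does not depend on the constraint being a ball. Lemma 2.1 also yields the full one-constraint result quoted in [4].

**THEOREM 6.1** (Yakubovich). *Let $F_0,F_1$ be polynomials of degree at most two on $\mathbf R^k$. Assume that $F_1(\zeta_1)>0$ for some $\zeta_1$, and that $F_0\ge0$ wherever $F_1\ge0$. Then $F_0-\tau F_1\ge0$ on $\mathbf R^k$ for some $\tau\ge0$.*

*Proof.* Let $f,w$ be the forms in $z=(t,\zeta)$ that equal $F_0,F_1$ when $t=1$, and put $z_1=(1,\zeta_1)$. We have $f\ge0$ where $w>0$ and $t\ne0$, and hence, by continuity, wherever $w>0$.

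If $w(z)\geq0$, then

$$w(z+\epsilon z_1)+w(z-\epsilon z_1)=2w(z)+2\epsilon^2w(z_1)>0$$

for every $\epsilon>0$. So $z$ is a limit of points with $w>0$, and $f(z)\ge0$.

Lemma 2.1 therefore applies to $f+\epsilon\|z\|^2$ and $w$. It gives $\tau_\epsilon>0$ with $f+\epsilon\|z\|^2\ge\tau_\epsilon w$. Evaluating at $z_1$ shows that $\tau_\epsilon$ stays bounded as $\epsilon\to0$. Take a limit point and set $t=1$. $\square$

## 7. Conclusions.

For affine perturbations in a Euclidean ball, exactness of the robust least-squares SDP follows from two facts: a continuous function attains its maximum on a compact set, and a quadratic form that is nonnegative near one of its zeros is nonnegative everywhere. The same facts settle the linear-fractional problem with one full block.

The argument also shows why a single constraint is special. The term $\tau w$ vanishes on the whole boundary of the feasible set, which forces the first contact into the interior. With several constraints, a combination $\sum_i\tau_iw_i$ need not vanish on that boundary, and the argument does not apply.

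## REFERENCES

[1] A. BEN-TAL AND A. NEMIROVSKI, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, PA, 2001.

[2] S. CHANDRASEKARAN, G. H. GOLUB, M. GU, AND A. H. SAYED, *Parameter estimation in the presence of bounded data uncertainties*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 235–252.

[3] L. L. DINES, *On the mapping of quadratic forms*, Bull. Amer. Math. Soc., 47 (1941), pp. 494–498.

[4] L. EL GHAOUI AND H. LEBRET, *Robust solutions to least-squares problems with uncertain data*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 1035–1064.

[5] P. FINSLER, *Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen*, Comment. Math. Helv., 9 (1937), pp. 188–192.

[6] D. M. GAY, *Computing optimal locally constrained steps*, SIAM J. Sci. Statist. Comput., 2 (1981), pp. 186–197.

[7] S. GONZALEZ ZERBO, A. MAESTRIPIERI, AND F. MARTÍNEZ PERÍA, *Krein–Šmul'jan theorem revisited*, arXiv:2507.17525, 2025.

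[8] R. HAUSER, *The S-procedure via dual cone calculus*, arXiv:1305.2444, 2013.

[9] J. KOVAČ-STRIKO AND K. VESELIĆ, *Trace minimization and definiteness of symmetric pencils*, Linear Algebra Appl., 216 (1995), pp. 139–158.

[10] M. G. KREĬN AND JU. L. ŠMUL'JAN, *Plus-operators in a space with indefinite metric*, Amer. Math. Soc. Transl. Ser. 2, 85 (1969), pp. 93–113.

[11] I. PÓLIK AND T. TERLAKY, *A survey of the S-lemma*, SIAM Rev., 49 (2007), pp. 371–418.

[12] D. C. SORENSEN, *Newton's method with a model trust region modification*, SIAM J. Numer. Anal., 19 (1982), pp. 409–426.

[13] J. F. STURM AND S. ZHANG, *On cones of nonnegative quadratic functions*, Math. Oper. Res., 28 (2003), pp. 246–267.

[14] H. TUY AND H. D. TUAN, *Generalized S-lemma and strong duality in nonconvex quadratic programming*, J. Global Optim., 56 (2013), pp. 1045–1072.

[15] F. UHLIG, *A recurring theorem about pairs of quadratic forms and extensions: A survey*, Linear Algebra Appl., 25 (1979), pp. 219–237.

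[16] M.-C. WANG, R.-L. SHEU, AND H.-Q. NGUYEN, *Last two pieces of the puzzle for unsolvability of a system of two quadratic (in)equalities*, arXiv:2608.30571, 2026.

[17] V. A. YAKUBOVICH, *S-procedure in nonlinear control theory*, Vestnik Leningrad. Univ., 1 (1971), pp. 62–77.

[18] Y. YUAN, *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming, 47 (1990), pp. 53–63.
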